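# Optimistic planning at the optimal rate in polylogarithmic memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic planning (OP) chooses an action in a discounted Markov decision process by growing a lookahead tree, which it keeps in memory. Buşoniu and Munos (2012) bounded its simple regret after $n$ node expansions by $\tilde O(n^{-1/\beta})$, where $\beta$ is their near-optimality exponent. We give a deterministic planner with regret $\tilde O(n^{-1/\sigma})$ whose memory is polylogarithmic in $n$. The exponent $\sigma$ measures the cost of evaluating a single near-optimal randomized policy. It is never larger than $\beta$ and can be smaller by an arbitrary factor. Instance-dependent lower bounds show that it is the optimal exponent for planners that never err. We compute it for a large class of problems with arbitrary transition probabilities, and we show that OP itself can be slower than uniform planning.

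## 1 Introduction

An online planner for a Markov decision process (MDP) explores the possible futures of the current state and then recommends one action. We consider discounted MDPs with $K$ actions and at most $N$ successors per action. Expanding a node of the lookahead tree reveals its successors, with their probabilities and rewards. To our knowledge, the best problem-dependent deterministic guarantee in this model is that of Buşoniu and Munos (2012). Their algorithm OP has simple regret $\tilde O(n^{-1/\beta})$ after $n$ expansions and needs memory proportional to $n$.

The algorithm studied here, *refine-and-coarsen planning* (RCP), works in stages. Each stage extends the current tree by a few levels and then prunes it to a nearly smallest tree with a sufficiently tight optimistic bound. The trees need not be stored. Each one is encoded by a single number at the root, and its parts are recomputed when required.

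Our main result improves both the rate and the memory. Suppose that every $\varepsilon$-optimal randomized policy, taken on its own, can be evaluated to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-\sigma})$ nodes. Then RCP has regret $\tilde O(n^{-1/\sigma})$ and uses polylogarithmic memory. It does not need to know $\sigma$, and every repeated expansion is charged to the budget $n$. The hypothesis always holds with $\sigma=\beta$, and we prove lower bounds with the same exponent as our upper bound. We also compute the exponent for arbitrary transition probabilities, a question that Buşoniu and Munos raised for $\beta$.

The results have three limits. The lower bounds concern planners that never err, on problems without duplicate states. The powers of the logarithms depend on $N$, $K$, the discount factor and $\sigma$. When $\beta=0$, both OP and a variant of RCP need only polylogarithmically many expansions in $1/\varepsilon$, and our power of the logarithm may be the larger one.

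OP descends from AO* (Nilsson, 1980) and from the planner of Hren and Munos (2008) for deterministic systems. We take the model and the notion of diameter from Buşoniu and Munos (2012). Alternating refinement with coarsening is an idea from adaptive numerical approximation (Cohen et al., 2001; Binev et al., 2004). Our coarsening step is a rounded dynamic program of the kind used for knapsack problems (Ibarra and Kim, 1975).

Replacing storage by recomputation goes back to iterative deepening (Korf, 1985). Helmert et al. (2019) reduced its overhead to a logarithmic factor for deterministic search, where one cost threshold determines which nodes to visit. With random transitions, the permitted error must also be divided among successors according to the unknown difficulty of their subtrees. Losing a constant factor per level in this division would change the exponent. Avoiding this loss in small memory is the main algorithmic step of the paper.

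Another line of work uses only sampled transitions and allows a probability of failure (Kearns et al., 2002; Szörényi et al., 2014; Grill et al., 2016; Jonsson et al., 2020; Belomestny, 2026). We show that $\sigma$ is at most the exponent in the finite-$N$ bound of Grill et al. (2016). In general the two kinds of guarantee are incomparable, since sampling can estimate an expectation with fewer queries than are needed to bound it with certainty.

Section 2 sets up the problem and Section 3 presents RCP. Section 4 states the upper and lower bounds, Section 5 computes the exponent, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Background

The MDP has a countable state space, $K\ge2$ actions, transition probabilities $p(x,u,x')$ with at most $N$ successors per action, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Put
$$\bar V=\frac1{1-\gamma},\qquad B=NK,\qquad \beta_{\rm unif}=\frac{\log B}{\log 1/\gamma},\qquad L=L(\varepsilon)=\log\frac{4\bar V}{\varepsilon}.$$
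Unless stated otherwise, constants depend only on $N,K,\gamma$. The notation $\tilde O$ hides polylogarithmic factors.

Let $V^*$ and $Q^*$ be the optimal value functions, and let $\delta(x,u)=V^*(x)-Q^*(x,u)$. The *simple regret* of action $u$ at the initial state $x_0$ is $\delta(x_0,u)$. We write $v^*=V^*(x_0)$, and $\mathcal R_n$ for the regret after $n$ expansions.

The nodes of the planning tree are the finite histories starting from $x_0$. The root is $s_0$, and $d(s)$ is the depth of $s$. The children of $s$ under action $u$ form the set $\mathcal C(s,u)$. The transition into $s'$ has probability $p(s')$ and reward $r(s')$. A planner may expand the root or a child of an expanded node. Memory is counted in stored numbers and states.

A *policy* $\pi$ may depend on the history and may be randomized. Equivalently, it is a mixture of deterministic policies. Its value is $v(\pi)$, and telescoping gives its gap as
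$$\Delta(\pi):=v^*-v(\pi)=\mathrm E_\pi\sum_{t\ge0}\gamma^t\delta(s_t,u_t).\tag{1}$$
The policy is *$\varepsilon$-optimal* if $\Delta(\pi)\le\varepsilon$.

A *subtree* $I$ is a finite, possibly empty, set of nodes closed under taking parents. It represents the expanded nodes. The first node of a trajectory outside $I$ is its *exit node*, and $\tau_I$ is the depth of that node. Define
$$\nu_I(\pi)=\mathrm E_\pi\sum_{t<\tau_I}\gamma^t r(s_{t+1}),\qquad \operatorname{diam}_I(\pi)=\bar V\,\mathrm E_\pi\gamma^{\tau_I}.$$
Like $\Delta$, these quantities are linear under mixing of policies. They satisfy
$$\nu_I(\pi)\le v(\pi)\le\nu_I(\pi)+\operatorname{diam}_I(\pi).\tag{2}$$

Let $I^{+j}$ be the result of adding all possible exit nodes to $I$, $j$ times in succession. One such step adds at most $(B-1)|I|+1$ nodes. Moreover, $\tau_{I^{+j}}=\tau_I+j$ and $\tau_{I\cap J}=\min(\tau_I,\tau_J)$. Hence
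$$|I^{+j}|+1\le B^j(|I|+1),\qquad \operatorname{diam}_{I^{+j}}=\gamma^j\operatorname{diam}_I,\qquad \operatorname{diam}_{I\cap J}\le\operatorname{diam}_I+\operatorname{diam}_J.\tag{3}$$

We now recall OP. The *contribution* of a node is $c(s)=\bar V\gamma^{d(s)}P(s)$, where $P(s)$ is the product of the transition probabilities leading to $s$. For a deterministic policy $h$, $\operatorname{diam}_I(h)$ is the sum of the contributions of its exit nodes. OP repeatedly selects an $h$ maximizing $\nu_I(h)+\operatorname{diam}_I(h)$ and expands its exit node of largest contribution. It finally returns the first action of a policy maximizing $\nu_I$. Ties are broken by a fixed rule.

If $h$ reaches $s$, let $\mathcal T_{hs}$ be the tree of nodes reached by $h$ whose contribution is at least $c(s)$. Let $\alpha(s)$ be $c(s)$ times the largest number of leaves of such a tree, and put
$$S_\varepsilon=\{s:\ \alpha(s)\ge\varepsilon,\ \text{and some } h \text{ reaching } s \text{ has } \Delta(h)\le N\alpha(s)/\gamma\}.$$
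Theorem 1 of Buşoniu and Munos (2012) states that if $|S_\varepsilon|=\tilde O(\varepsilon^{-\beta})$ with $\beta>0$, then OP has $\mathcal R_n=\tilde O(n^{-1/\beta})$. For $\beta=0$ it gives a stretched exponential bound.

## 3 Refine-and-coarsen planning algorithm

RCP uses a lower bound and an optimistic bound with a doubled bonus:
$$\nu(I)=\max_\pi\nu_I(\pi),\qquad g(I)=\max_\pi\,[\nu_I(\pi)+2\operatorname{diam}_I(\pi)].$$
Both are computed by backward induction with the operator
$$\Phi_s(y)=\max_u\sum_{s'\in\mathcal C(s,u)}p(s')\,[r(s')+\gamma y_{s'}],$$
starting from $0$ and $2\bar V$, respectively, at nodes outside $I$. Because of the doubling, $g(I)$ can be close to $v^*$ only if all near-optimal policies have small diameter.

The parameters are an accuracy $\varepsilon\in(0,1]$ and an integer step $j\in[j_0,j_0+L]$, where $j_0$ is the least integer with $\gamma^{j_0}\le1/32$. Set
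$$\theta=4\gamma^j,\qquad \varepsilon_i=2\bar V\theta^i,\qquad k=\min\{i:\varepsilon_i\le\varepsilon\},\qquad D=jk.$$
Since $\theta\le\gamma^{j/2}$ and $\varepsilon_{k-1}>\varepsilon$, we have $j(k-1)\le 2L/\log(1/\gamma)$. Thus $D\le C_0L$ for a constant $C_0$.

**Algorithm 1** Refine-and-coarsen planning

1. Set $I_0=\emptyset$.
2. For $i=1,\dots,k$:
   - Refine: set $R_i=I_{i-1}^{+j}$.
   - Compute $\nu(R_i)$ and the table $F^i_{s_0}$ defined in (4).
   - If $i<k$, coarsen: let $m_i(s_0)$ be the least $m\in G$ with $F^i_{s_0}(m)\le\nu(R_i)+\varepsilon_i$, and let $I_i$ be the subtree decoded from this budget.
3. Output $\nu(R_k)$ and a root action attaining it.

All nodes of all the $R_i$ have depth less than $D$. Budgets are taken from the grid
$$G=\{0\}\cup\{\rho^t:\ t=0,1,\dots,\ \rho^t\le3B^D\},\qquad \rho=1+1/D,$$
which has $O(D^2)$ elements. The entry $F^i_s(m)$ is the best optimistic bound at $s$ obtainable with budget $m$. It equals $2\bar V$ if $m=0$ or $s\notin R_i$. Otherwise,
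$$F^i_s(m)=\min\Big\{\Phi_s\big((F^i_{s'}(m_{s'}))_{s'}\big):\ m_{s'}\in G,\ \ 1+\sum_{s'}m_{s'}\le m\Big\},\tag{4}$$
where $s'$ ranges over all children of $s$.

Decoding proceeds from the root downwards. A node $s$ belongs to $I_i$ when $s\in R_i$ and $m_i(s)>0$. In that case the budgets $m_i(s')$ of its children are the lexicographically first minimizer in (4) for $m=m_i(s)$. Otherwise its children receive budget zero.

The *stored variant* takes $j=j_0$ and keeps the current tree and tables in memory.

The *depth-first variant* keeps only the root budgets between stages, and obtains $F^i_{s_0}$ and $\nu(R_i)$ by calling Table$(i,s_0)$ below. A node $s$ lies in $R_i$ exactly when $d(s)<j$ or its ancestor $j$ levels up lies in $I_{i-1}$. By induction on $i$, membership in $R_i$ is therefore determined by the budgets $m_1,\dots,m_{i-1}$ along the path to $s$.

**Algorithm 2** Table$(i,s)$, given $m_1,\dots,m_{i-1}$ on the path to $s$, including $s$

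1. If $s\notin R_i$, return the constant table $2\bar V$ and the lower bound $0$.
2. Expand $s$.
3. For $l=1,\dots,i$:
   - Call Table$(l,s')$ for every child $s'$.
   - If $l<i$, decode the children's budgets $m_l(s')$ from $m_l(s)$ and the returned tables, then discard the tables.
4. From the calls with $l=i$, compute and return $F^i_s$ by (4) and the lower bound by $\Phi_s$.

When Table$(l,s')$ is called, earlier passes through the loop have supplied $m_1(s'),\dots,m_{l-1}(s')$. So every call has the input it requires.

The depth-first variant chooses $j$ by trial. For caps $1,2,4,\dots$, it runs every permitted $j$ in turn and abandons a run that would exceed the cap on expansions. It returns the first completed output. This costs at most $4(L+1)$ times as much as the best $j$.

When given a budget $n$ instead of an accuracy, the depth-first variant runs with $\varepsilon=2^{-t}$ for $t=1,\dots,\lceil\log^2n\rceil$. It returns the last output completed within the budget.

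## 4 Analysis of refine-and-coarsen planning

We measure difficulty by the number of nodes needed to evaluate one near-optimal policy:
$$W(\varepsilon)=1+\max_{\pi:\,\Delta(\pi)\le\varepsilon}\ \min\{|I|:\ \operatorname{diam}_I(\pi)\le\varepsilon\}.\tag{5}$$
The subtree in (5) may be chosen separately for each policy, with full knowledge of the MDP. We call $\sigma\ge0$ an *evaluation exponent* if, for some constants $a>0$ and $b\ge0$,
$$W(\varepsilon)\le aL^b\varepsilon^{-\sigma}\qquad(0<\varepsilon\le2\bar V).\tag{6}$$
The infimum of these exponents is denoted by $\sigma^*$.

**Theorem 1.** *Both variants of RCP return an action with simple regret at most $\varepsilon$ and a value within $\varepsilon$ of $v^*$. They perform $L^{O(1)}$ arithmetic operations per expansion. The depth-first variant uses $O(L^3)$ memory. Moreover:*

*(i) If (6) holds with $\sigma>0$, the depth-first variant makes*
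$$O\big(L^{\,b+1+\beta_{\rm unif}/\sigma}\,\varepsilon^{-\sigma}\big)$$
*expansions, counting repetitions. With a budget of $n$ expansions it achieves*
$$\mathcal R_n=\tilde O(n^{-1/\sigma})$$
*in $O(\log^6n)$ memory. The constants depend only on $N,K,\gamma,a,b,\sigma$.*

*(ii) In every MDP, the depth-first variant makes at most $W(\varepsilon)\exp O(\sqrt{L\log L})$ expansions.*

*(iii) In every MDP, the stored variant makes $O(L\,W(\varepsilon))$ expansions, which can be done in $O(L)$ parallel rounds.*

Thus planning costs essentially no more than evaluating the hardest near-optimal policy. Randomized policies are essential in (5). A policy that spreads its probability over many good actions is expensive to evaluate, and this accounts for the cost of comparing those actions.

For the lower bounds, call a planner *$\varepsilon$-reliable for values* if, in every MDP, it halts and returns a value within $\varepsilon$ of $v^*$ with probability one. Define *$\varepsilon$-reliable for actions* in the same way using simple regret. The *unfolding* of an MDP has the nodes of its planning tree as states. It has the same function $W$.

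**Theorem 2.** *There is a constant $c>0$ such that the following hold for every MDP $\mathcal M$ and every $\varepsilon\in(0,1]$.*

*(i) Suppose $\sup_xV^*(x)\le(1-\eta)\bar V$ with $\eta>0$. Every planner that is $\varepsilon$-reliable for values makes at least $c\,\eta^{\beta_{\rm unif}}W(\varepsilon)-1$ expansions on the unfolding of $\mathcal M$.*

*(ii) Let $\widehat{\mathcal M}$ have a new root whose $K$ actions lead, with zero reward, to separate copies of the unfolding of $\mathcal M$ with all rewards halved. Its complexity (5) is $O(W(\varepsilon))$, and every planner that is $\varepsilon$-reliable for actions makes at least $c\,W(\varepsilon)-1$ expansions on it.*

These bounds place no restriction on the planner's memory.

We next compare $\sigma^*$ with earlier exponents. In our notation, Grill et al. (2016) call a node at depth $d$ near-optimal if its path satisfies $\delta(s_t,u_t)\le16\bar V\gamma^{d-t-1}$ for all $t<d$. They take $\kappa\in[1,K]$ such that there are $O((N\kappa)^d)$ such nodes. Their sample complexity has exponent $\max\{2,\log(N\kappa)/\log(1/\gamma)+o(1)\}$.

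**Proposition 3.** *For every MDP and every $\varepsilon\in(0,1]$:*

*(i) $W(\varepsilon)=O(\varepsilon^{-\beta_{\rm unif}})$;*

*(ii) $W(\varepsilon)=O\big(L^{\beta_{\rm unif}}(|S_\varepsilon|+1)\big)$;*

*(iii) $W(\varepsilon)=O\big(L\,\varepsilon^{-\log(N\kappa)/\log(1/\gamma)}\big)$, with a constant that also depends on the one in the definition of $\kappa$.*

*In particular, every near-optimality exponent $\beta$ is an evaluation exponent.*

*Proof sketch of Theorem 1.* A minimax argument replaces the separate subtrees in (5) by one subtree of size $O(W(\varepsilon))$ that serves all policies. Its intersection with $R_i$ is a feasible choice for the coarsening step, so $|I_i|=O(W(\varepsilon_i))$. The depth-first variant expands a node of $R_i$ at most $D^{k-i}$ times on behalf of stage $i$. A step $j$ of order $\log L$ makes the size bounds for earlier stages shrink faster than this factor grows, while refinement costs only a factor $B^j=L^{O(1)}$. The complete proof is in Appendix B. □

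## 5 Some values of $\sigma$

### 5.1 Arbitrary probabilities

Suppose that all nonzero action gaps $\delta(x,u)$ are at least some $\delta_0>0$. This holds in every finite MDP, and it allows ties between actions. Let $U^*(x)$ be the set of optimal actions at $x$. For $q\in(0,1)$, define $Z_0\equiv0$ and
$$Z_{t+1}(x)=1+\Bigg[\sum_{u\in U^*(x)}\Big(\sum_{x'}\big(\gamma p(x,u,x')\big)^qZ_t(x')\Big)^{\frac1{1-q}}\Bigg]^{1-q}.\tag{7}$$

**Proposition 4.** *Under this gap condition, $\sigma^*=q^*/(1-q^*)$, where $q^*=\inf\{q:\sup_tZ_t(x_0)<\infty\}$.*

*In particular, suppose that every state reachable through optimal actions has $K^*$ optimal actions, each with successor probabilities $p=(p_1,\dots,p_N)$. Then $\sigma^*$ is the unique nonnegative solution of*
$$\sigma\log\frac1\gamma=\log K^*+H_{\sigma/(1+\sigma)}(p),\qquad H_q(p)=\frac{\log\sum_{i:\,p_i>0}p_i^q}{1-q}.\tag{8}$$

Here $H_q$ is the Rényi entropy. The same order $\sigma/(1+\sigma)$ occurs in guessing problems (Arıkan, 1996). The proof uses the classical link between $\ell^q$ summability and best $n$-term approximation (DeVore, 1998).

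### 5.2 Uniform and structured problems

Equation (8) covers all three examples of Buşoniu and Munos (2012).

With equal rewards and uniform probabilities, it gives $\sigma^*=\beta_{\rm unif}$.

With uniform probabilities and a single rewarding policy, $K^*=1$ and $\sigma^*=\log N/\log(1/\gamma)$. They identified this as the desired value, but their exponent is larger by a factor $1+\log K/\log(N/\gamma)$.

With equal rewards and successor probabilities $p$ and $1-p$, the number $q^*$ solves
$$K^{1-q}\gamma^q\big(p^q+(1-p)^q\big)=1.$$
This is exact for every $p\in(0,1)$, whereas their estimate is stated for $p$ near one.

### 5.3 Mixed random and deterministic dynamics

The loss in OP is not only a matter of analysis. Let every root action lead, with probability $1/2$ each, to its own *random region* and its own *deterministic region*. In a random region, every action has $N\ge2$ successors with probabilities $p$, where $p_{\max}=\max_ip_i<1$. In a deterministic region, every action has one successor. Trajectories stay in their region, and all nodes are distinct states.

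Let $\mathcal F$ be the family of MDPs with these transitions and arbitrary rewards. Let $\sigma_p$ solve (8) with $K^*=K$, and put
$$\chi=\frac{\log 1/(\gamma p_{\max})}{\log1/\gamma},\qquad \beta_p=\chi\,\frac{\log K}{\log1/\gamma}.$$

**Proposition 5.** *For every $\sigma>\sigma_p$, depth-first RCP has regret $\tilde O(n^{-1/\sigma})$ uniformly over $\mathcal F$. For every $n\ge1$, OP has regret at least $\frac12\gamma^3\bar Vn^{-1/\beta_p}$ on some member of $\mathcal F$. On the member with zero rewards, $\sigma^*=\sigma_p$, while every near-optimality exponent satisfies $\beta\ge\beta_p$.*

For uniform $p$, we have $\beta_p>\beta_{\rm unif}$ whenever $K\gamma>1$. The uniform MDP is therefore not the worst case for $\beta$ or for OP, contrary to the discussion in Section 5.1 of Buşoniu and Munos (2012). For example, $N=K=2$ and $\gamma=0.9$ give $\beta_p\approx49.9$ and $\sigma_p\approx13.2$.

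The exponent $\sigma^*$ can also be far below all three exponents of Proposition 3 at once. Take zero rewards, $K=2$ and $N\ge3$, and let $p$ have positive entries tending to $(\frac12,\frac12,0,\dots,0)$. Write $\omega=\log2/\log(1/\gamma)$. Then $\sigma^*\to2\omega$ and $\beta_p\to\omega(1+\omega)$, while the other two exponents equal $\omega\log_2(2N)$. All three ratios are unbounded as $\gamma\to1$ and $N\to\infty$.

## 6 Conclusions

The cost of planning with a sure guarantee is governed by the cost of evaluating one near-optimal randomized policy. The resulting exponent improves on the near-optimality exponent, has matching lower bounds, and can be attained in polylogarithmic memory.

For the depth-first variant, we proved polylogarithmic overhead relative to any bound (6) with $\sigma>0$. Relative to $W(\varepsilon)$ itself we proved only overhead $\varepsilon^{-o(1)}$, and we do not know whether this can be made polylogarithmic in the same memory. Exploiting duplicate states under a memory limit is a second open question.

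## Supplementary material

### A Properties of $W$

**Lemma 6.** *(a) For every policy $\pi$ there is a subtree $I$ with $|I|<W(\varepsilon)$ and $\operatorname{diam}_I(\pi)\le\max\{\varepsilon,\Delta(\pi)\}$. In particular, $W$ is nonincreasing.*

*(b) Let $A\ge1$. If every $\varepsilon$-optimal policy has diameter at most $A\varepsilon$ on some subtree with at most $m$ nodes, then $W(\varepsilon)\le BA^{\beta_{\rm unif}}(m+1)$.*

*Proof.* (a) Only the case $\Delta(\pi)>\varepsilon$ needs proof. Mix $\pi$, with weight $w=\varepsilon/\Delta(\pi)$, with an optimal policy. The mixture is $\varepsilon$-optimal, and the subtree that (5) provides for it satisfies $w\operatorname{diam}_I(\pi)\le\varepsilon$.

(b) Refine each subtree by $\lceil\log A/\log(1/\gamma)\rceil$ levels and apply (3). □

**Lemma 7.** *For every $\varepsilon>0$ there is a subtree $J$ with $|J|+1\le2W(\varepsilon)$ such that, for all policies $\pi$,*
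$$\operatorname{diam}_J(\pi)\le2(\Delta(\pi)+\varepsilon).$$

*Proof.* Let $\mathcal I$ be the finite family of subtrees with fewer than $W(\varepsilon)$ nodes. As $\pi$ varies, the vectors
$$\big(\operatorname{diam}_I(\pi)-\Delta(\pi)-\varepsilon\big)_{I\in\mathcal I}$$
form a convex set. By Lemma 6(a), this set misses the open positive orthant. A separating hyperplane therefore gives a probability distribution $\lambda$ on $\mathcal I$ with
$$\mathrm E_{I\sim\lambda}\operatorname{diam}_I(\pi)\le\Delta(\pi)+\varepsilon\quad\text{for all }\pi.$$

Let $J=\{s:\Pr_\lambda(s\in I)\ge1/2\}$. This set is closed under taking parents, and $|J|\le2\mathrm E_\lambda|I|\le2(W(\varepsilon)-1)$.

Fix a trajectory. Its exit node from $J$ lies outside $I$ with $\lambda$-probability greater than $1/2$, and in that event $\tau_I\le\tau_J$. Hence $\gamma^{\tau_J}\le2\mathrm E_\lambda\gamma^{\tau_I}$. Taking expectations under $\pi$ proves the claim. □

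### B Proof of Theorem 1

**Lemma 8.** *Fix a stage $i$.*

*(a) The subtree $I$ decoded from a root budget $m\in G$ has $|I|\le m$ and $g(I)=F^i_{s_0}(m)$.*

*(b) For every subtree $I\subseteq R_i$, some $m\in G$ satisfies $m\le3|I|$ and $F^i_{s_0}(m)\le g(I)$.*

*Proof.* Let $n_s$ be the number of nodes of $I$ at or below $s$. Let $g_s$ be the value at $s$ in the backward induction for $g(I)$.

(a) Let $m_s$ be the decoded budgets. If $s\notin I$, then $n_s=0$ and $g_s=2\bar V=F^i_s(m_s)$. If $s\in I$, the children's budgets form a minimizer in (4). Induction from the bottom then gives $n_s\le1+\sum_{s'}m_{s'}\le m_s$ and $g_s=F^i_s(m_s)$.

(b) We show by induction from the bottom that every node of depth at most $D$ has a budget $m_s\in G$ with
$$m_s\le\rho^{D-d(s)}n_s,\qquad F^i_s(m_s)\le g_s.$$
For $s\notin I$, take $m_s=0$. For $s\in I$ we have $d(s)<D$, and the children's budgets satisfy
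$$1+\sum_{s'}m_{s'}\le\rho^{D-d(s)-1}n_s.$$
Round the left side up to a power of $\rho$ and call the result $m_s$. Then $m_s\le\rho^{D-d(s)}n_s\le3B^D$, because $\rho^D\le3$ and $n_s\le B^D$. So $m_s\in G$. The children's budgets are feasible in (4) and $\Phi_s$ is monotone, so $F^i_s(m_s)\le g_s$. The case $s=s_0$ is the claim. □

**Lemma 9.** *Algorithm 1 is well defined. For $0\le i<k$,*
$$g(I_i)\le v^*+\varepsilon_i,\qquad |I_i|+1\le C_1W(\varepsilon_i),\qquad C_1=6B^{j_0}.$$
*For $1\le i\le k$, we have $v^*-\varepsilon_i/4\le\nu(R_i)\le v^*$.*

*Proof.* The claims for $i=0$ hold because $g(\emptyset)=2\bar V=\varepsilon_0$. Assume them for $i-1$. By (2), every policy satisfies
$$v(\pi)+\operatorname{diam}_{I_{i-1}}(\pi)\le g(I_{i-1})\le v^*+\varepsilon_{i-1}.$$
By (3), it follows that
$$\operatorname{diam}_{R_i}(\pi)\le\gamma^j(\Delta(\pi)+\varepsilon_{i-1})\le\frac{\Delta(\pi)}{32}+\frac{\varepsilon_i}4.\tag{9}$$
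Applying (9) and (2) to an optimal policy gives $\nu(R_i)\ge v^*-\varepsilon_i/4$. The bound $\nu(R_i)\le v^*$ follows from (2).

Now suppose $i<k$. Take $J$ from Lemma 7 at accuracy $\varepsilon_i$, and put $I=R_i\cap J^{+j_0}$. Then $|I|+1\le2B^{j_0}W(\varepsilon_i)$. Since $\operatorname{diam}_{J^{+j_0}}(\pi)\le(\Delta(\pi)+\varepsilon_i)/16$, relations (2), (3) and (9) give
$$\nu_I(\pi)+2\operatorname{diam}_I(\pi)\le v^*-\Delta(\pi)+\tfrac3{16}\Delta(\pi)+\tfrac58\varepsilon_i.$$
Therefore
$$g(I)\le v^*+\tfrac58\varepsilon_i\le\nu(R_i)+\tfrac78\varepsilon_i.\tag{10}$$

By Lemma 8(b), the budget $m_i(s_0)$ exists and is at most $3|I|$. By Lemma 8(a), $|I_i|+1\le3|I|+1\le C_1W(\varepsilon_i)$ and $g(I_i)\le\nu(R_i)+\varepsilon_i\le v^*+\varepsilon_i$. □

*Proof of Theorem 1.* The returned action $u$ satisfies $Q^*(x_0,u)\ge\nu(R_k)\ge v^*-\varepsilon/4$. This proves both accuracy claims.

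*Stored variant.* By (3) and Lemma 9,
$$|R_i|\le C_1B^jW(\varepsilon_{i-1}).\tag{11}$$
Here $\varepsilon_{i-1}>\varepsilon$, so $W(\varepsilon_{i-1})\le W(\varepsilon)$. There are $O(L)$ stages, each consisting of $j_0$ rounds of expansions. This proves (iii).

*Memory and arithmetic.* Every recursive call of Algorithm 2 moves to a child, so the stack has at most $D+1$ frames. A frame holds at most $B$ children, $k$ budgets per child, and $B+1$ tables of size $O(D^2)$. The memory is thus $O(D^3)=O(L^3)$.

A call that expands its node makes at most $Bk$ direct calls and solves (4) for at most $k$ stages. Exhaustive search does this in $k\,|G|^{O(1)}$ operations. The stored variant solves (4) once per stage at each node of $R_i$, and $|R_i|\le2|R_i\setminus I_{i-1}|$ because every node has at least two children. Both variants therefore use $L^{O(1)}$ operations per expansion.

*Repeated expansions.* Fix $j$. A call Table$(i,s)$ with $d(s)=d$ is uniquely identified by the stage indices of the calls above it on the stack. These form a sequence
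$$k\ge i_0\ge i_1\ge\dots\ge i_{d-1}\ge i.$$
There are $\binom{d+k-i}{k-i}\le(d+1)^{k-i}$ such sequences. The call expands $s$ only if $s\in R_i$, and then $d+1\le D$. Using (11), the monotonicity of $W$, and $\varepsilon_{i-1}>\varepsilon\theta^{-(k-i)}$, the total number of expansions is at most
$$\sum_{i=1}^kD^{k-i}|R_i|\ \le\ C_1B^j\sum_{t=0}^{k-1}(C_0L)^t\,W(\varepsilon\theta^{-t}).\tag{12}$$

*Part (i).* Every argument of $W$ in (12) lies in $[\varepsilon,2\bar V]$. By (6), the right side of (12) is at most
$$C_1aB^jL^b\varepsilon^{-\sigma}\sum_{t\ge0}(C_0L\theta^\sigma)^t.$$
Take the least $j\ge j_0$ with $C_0L(4\gamma^j)^\sigma\le1/2$. Then $\gamma^{-j}=O(L^{1/\sigma})$, so $B^j=O(L^{\beta_{\rm unif}/\sigma})$, and the series is at most $2$.

This $j$ is $O(\log L)$, so it is permitted once $L$ exceeds a constant. For smaller $L$ the cost is bounded by a constant. The search over $j$ adds a factor $O(L)$, which gives the stated number of expansions.

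Put $b'=b+1+\beta_{\rm unif}/\sigma$. The runs with accuracies $2^{-1},\dots,2^{-t}$ together cost $O(t^{b'}2^{t\sigma})$. For large $n$, the budget therefore covers a run with $t=O(\log n)$ and $2^{-t}=O\big((\log^{b'}n/n)^{1/\sigma}\big)$. Every run has $L=O(\log^2n)$, which gives the memory bound.

*Part (ii).* Take $j=j_0+\lfloor\sqrt{L\log L}\rfloor$. Then $k\le C_0L/j=O(\sqrt{L/\log L})$, and (12) is at most
$$C_1B^jk(C_0L)^kW(\varepsilon)=W(\varepsilon)\exp O(\sqrt{L\log L}).$$
The factor $O(L)$ for the search over $j$ is absorbed. □

The memory bound does not rely on tables of unlimited precision. Round each table entry up, and each lower bound down, to a multiple of $(1-\gamma)\varepsilon/16$. Since $\Phi_s$ is a $\gamma$-contraction, each accumulated error is at most $\varepsilon/16$. Lemma 8(a) then holds with $g(I)\le F^i_{s_0}(m)$, and the slack $\varepsilon_i/8>\varepsilon/8$ in (10) absorbs both errors. The output error is at most $\varepsilon/4+\varepsilon/16$. Thus $O(L)$ bits per entry suffice.

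### C Proof of Theorem 2

We argue for deterministic planners. The modified MDPs below are indexed by a finite subtree and an action, so there are countably many of them. The same argument therefore applies almost surely to a randomized reliable planner.

(i) Let $I$ be the expanded subtree. Change the reward to $1$ on every transition leaving a node outside $I$. The planner's run is unchanged, and the new optimal value is $\max_\pi[\nu_I(\pi)+\operatorname{diam}_I(\pi)]$. The same output is $\varepsilon$-accurate in both MDPs, so this value is at most $v^*+2\varepsilon$.

In the original MDP, $v(\pi)\le\nu_I(\pi)+(1-\eta)\operatorname{diam}_I(\pi)$. Hence
$$\eta\operatorname{diam}_I(\pi)\le\Delta(\pi)+2\varepsilon.$$
Lemma 6(b) with $A=3/\eta$ gives $W(\varepsilon)\le B(3/\eta)^{\beta_{\rm unif}}(|I|+1)$.

(ii) Every root action of $\widehat{\mathcal M}$ has value $\gamma v^*/2$. Choose an action that the planner does not return, and let $I$ be the subtree expanded in its copy. In this copy, add $1/2$ to the reward of every transition leaving a node outside $I$. Rewards remain in $[0,1]$ and the run is unchanged.

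A policy $\pi$ of $\mathcal M$ now earns $(v(\pi)+\operatorname{diam}_I(\pi))/2$ in that copy. Reliability implies
$$\tfrac\gamma2\big(\operatorname{diam}_I(\pi)-\Delta(\pi)\big)\le\varepsilon\quad\text{for all }\pi.$$
Lemma 6(b) with $A=3/\gamma$ gives the lower bound.

It remains to bound the complexity of $\widehat{\mathcal M}$. Take its root together with the subtree $J$ of Lemma 7 in every copy. Consider a policy that chooses action $u$ with probability $w_u$ and then follows $\pi_u$. Its gap is $\frac\gamma2\sum_uw_u\Delta(\pi_u)$. If this is at most $\varepsilon$, its diameter is at most
$$2\gamma\sum_uw_u(\Delta(\pi_u)+\varepsilon)\le6\varepsilon.$$
Lemma 6(b) completes the proof. □

### D Proof of Proposition 3

(i) Apply Lemma 6(b) to the empty subtree, with $A=\bar V/\varepsilon$.

For the other parts, let $d_0=O(L)$ be the least integer with $\bar V\gamma^{d_0}\le\varepsilon/2$.

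(ii) Let a deterministic policy $h$ reach $s$, and let $T$ be the subtree of nodes reached by $h$ with contribution strictly greater than $c(s)$. The policy has at most $N|T|+1\le N|\mathcal T_{hs}|$ exit nodes from $T$, each with contribution at most $c(s)$. The tree $\mathcal T_{hs}$ has depth at most $\log(\bar V/c(s))/\log(1/\gamma)$, and each of its nodes lies on the path to one of its leaves. Consequently,
$$\operatorname{diam}_T(h)\le N\Big(1+\frac{\log(\bar V/c(s))}{\log1/\gamma}\Big)\alpha(s).\tag{13}$$

We may assume that $S_\varepsilon$ is finite. Let $I$ be the largest subtree contained in it. Consider $h$ with $\operatorname{diam}_I(h)>\varepsilon$, and let $s$ be its exit node of largest contribution.

Exit nodes at depth $d_0$ or more contribute at most $\varepsilon/2$ in total, and $h$ has at most $N^{d_0}$ other exit nodes. Hence $c(s)\ge\varepsilon/(2N^{d_0})$, so $\log(\bar V/c(s))=O(L)$. Every node reached by $h$ outside $I$ has contribution at most $c(s)$, so $T\subseteq I$. By (13),
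$$\operatorname{diam}_I(h)\le\operatorname{diam}_T(h)\le CL\,\alpha(s)$$
for a constant $C\ge1$.

By the maximality of $I$, we have $s\notin S_\varepsilon$. Thus either $\alpha(s)<\varepsilon$ or $\Delta(h)>N\alpha(s)/\gamma\ge\alpha(s)$. In both cases,
$$\operatorname{diam}_I(h)\le CL(\varepsilon+\Delta(h)).$$
This also holds when $\operatorname{diam}_I(h)\le\varepsilon$, and it extends to randomized policies by linearity. Apply Lemma 6(b) with $A=2CL$.

(iii) Let $I$ consist of the nodes of depth less than $d_0$ that are near-optimal in the sense of Grill et al. This set is closed under taking parents, and $|I|=O(d_0(N\kappa)^{d_0})$.

On any trajectory, either $\tau_I=d_0$ or the exit node is not near-optimal. In the second case, some $t<\tau_I$ has
$$\gamma^t\delta(s_t,u_t)>16\bar V\gamma^{\tau_I-1}\ge\bar V\gamma^{\tau_I}.$$
By (1), $\operatorname{diam}_I(\pi)\le\varepsilon/2+\Delta(\pi)$. Apply Lemma 6(b) with $A=2$. □

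### E Proof of Proposition 4

Let $\mu_\pi(s)=\gamma^{d(s)}\Pr_\pi(\text{reach }s)$, so that $\operatorname{diam}_I(\pi)=\sum_{s\notin I}\mu_\pi(s)$. By (1), a policy is optimal exactly when it almost surely uses only optimal actions.

For $y\ge0$, Hölder's inequality gives
$$\max_w\sum_uw_u^qy_u=\Big(\sum_uy_u^{1/(1-q)}\Big)^{1-q},$$
where $w$ ranges over probability vectors. Induction on $t$ in (7) therefore yields
$$Z_t(x_0)=\max_{\pi\text{ optimal}}\ \sum_{d(s)<t}\mu_\pi(s)^q.$$

*Upper bound on $\sigma^*$.* Suppose that $Z=\sup_tZ_t(x_0)$ is finite, and let $\pi$ be $\varepsilon$-optimal. Let $\xi$ be the first time $\pi$ chooses a suboptimal action. By (1), $\mathrm E_\pi\gamma^\xi\le\varepsilon/\delta_0$. Let $\pi'$ follow $\pi$ before time $\xi$ and act optimally from then on. Then $\pi'$ is optimal.

The subtree $I=\{s:\mu_{\pi'}(s)\ge\varepsilon^{1/(1-q)}\}$ satisfies
$$|I|\le Z\varepsilon^{-q/(1-q)},\qquad \operatorname{diam}_I(\pi')\le\varepsilon\sum_s\mu_{\pi'}(s)^q\le Z\varepsilon.$$
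The trajectories of $\pi$ and $\pi'$ can be coupled to agree through depth $\xi$, so $\operatorname{diam}_I(\pi)\le(Z+\bar V/\delta_0)\varepsilon$. Lemma 6(b) gives $\sigma^*\le q/(1-q)$.

*Lower bound on $\sigma^*$.* Let $\sigma>\sigma^*$, so that $W(2^{-t})\le a2^{t\sigma}$ for some $a$ and all $t\ge0$. For an optimal $\pi$, choose subtrees $J_t$ with $|J_t|\le a2^{t\sigma}$ and $\operatorname{diam}_{J_t}(\pi)\le2^{-t}$. Every node of positive mass lies in $J_0$ or in some $J_{t+1}\setminus J_t$. By Hölder's inequality,
$$\sum_s\mu_\pi(s)^q\le a+\sum_{t\ge0}\big(a2^{(t+1)\sigma}\big)^{1-q}2^{-tq}.$$
This bound does not depend on $\pi$ and is finite when $q>\sigma/(1+\sigma)$. Thus $q^*\le\sigma^*/(1+\sigma^*)$, which together with the upper bound proves the formula.

In the homogeneous case, (7) becomes
$$Z_{t+1}=1+(K^*)^{1-q}\gamma^q\Big(\sum_ip_i^q\Big)Z_t.$$
This sequence is bounded exactly when $\frac q{1-q}\log\frac1\gamma>\log K^*+H_q(p)$. The left side increases continuously from $0$ to $\infty$, and the right side is nonnegative, continuous and nonincreasing in $q$. This gives (8). □

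### F Proof of Proposition 5

*Rate of RCP.* With zero rewards all policies are optimal, and Proposition 4 applies. Recursion (7) is bounded in the random regions exactly when $K^{1-q}\gamma^q\sum_ip_i^q<1$. This implies the corresponding condition $K^{1-q}\gamma^q<1$ for the deterministic regions. Hence $\sigma^*=\sigma_p$.

Diameters do not depend on rewards, so the zero-reward member has the largest $W$ in $\mathcal F$. Theorem 1(i) gives the uniform bound.

*Regret of OP.* Measure the *level* of a node from the top of its region, so that level $d$ has depth $d+1$. Let $d$ be the least integer with $K^{\chi d-1}>n$. Run OP for $n$ expansions with zero rewards, and suppose that it expands a node at level $d$ or more in a random region.

The selected policy also has an exit node in a deterministic region, at some level $d'$. OP expands the exit node of largest contribution, so $\gamma^{d'}\le(\gamma p_{\max})^d$, that is, $d'\ge\chi d$. With zero rewards the selected policy maximizes the diameter, so $d'$ is the smallest level of an unexpanded node in that region. At least $K^{d'-1}>n$ nodes have then been expanded, a contradiction.

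Choose a root action that OP does not return. In its random region, give reward $1$ to all transitions leaving nodes at level $d$ or more. The run of OP is unchanged, and its regret becomes $\frac12\bar V\gamma^{d+1}$. Since $\chi\ge1$, we have $d\le2+\chi^{-1}\log_Kn$. The regret is therefore at least $\frac12\gamma^3\bar Vn^{-1/\beta_p}$.

*Value of $\beta$.* Return to zero rewards. Let $s$ be at level $d'\ge1$ of a deterministic region, let $h$ reach $s$, and define $T$ as in (13). The nodes of $T$ in the random region have level less than $d'/\chi$. Hence $\operatorname{diam}_T(h)\ge\frac12\bar V\gamma^{2+d'/\chi}$.

Since $\log(\bar V/c(s))=O(d')$, inequality (13) gives $\alpha(s)\ge c'\gamma^{d'/\chi}/d'$ for a constant $c'>0$. All policies are optimal, so $|S_\varepsilon|\ge K^{d'}$ for $\varepsilon=c'\gamma^{d'/\chi}/d'$. Letting $d'\to\infty$ shows that $\beta\ge\beta_p$. □
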